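# Sublinear, Adaptive Smoothing for Deterministic ℓ₁ Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic smoothing equips an arbitrary classifier with exact robustness certificates. The DSSN method of Levine and Feizi does so by evaluating the classifier once for each of many splittings of the input space and counting the votes. We ask whether all of the votes have to be read. For real-valued inputs in dimension $d$, every method that averages votes needs $\Omega(d)$ evaluations at some input. We propose **Quorum Smoothing**, which needs only $5\sqrt{d+1}+3$ evaluations at every input, and we prove that no deterministic black-box method can improve on this by more than a constant factor. With $O(\sqrt{d\log d})$ evaluations, though not in polynomial time, it attains the $\ell_1$ radius of DSSN at the same average noise. Adaptivity is essential: without it, the optimal number of evaluations is $\Theta(d^{2/3})$. If $b\le d$ dissenting evaluations must be tolerated, the optimal number is $\Theta((b+1)^{1/3}d^{2/3})$ without adaptivity and $(\sqrt d+b)\,d^{o(1)}$ with it.

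## 1 Introduction and Related Works

A robustness certificate guarantees that a prediction is constant on a ball around the input. Randomized smoothing (Cohen et al., 2019; Yang et al., 2020) provides certificates for any base classifier by taking a vote over noisy copies of the input. Because the vote is sampled, these certificates can fail. For the $\ell_1$ norm, Levine & Feizi (2021) removed this risk with Deterministic Smoothing with Splitting Noise (DSSN). At noise parameter $\lambda$, on data quantized in steps of $1/q$, DSSN has only $2\lambda q$ voters, and it polls all of them.

This count grows without bound as the quantization is refined. Standard geometric constructions, recalled below, cap it at $d+1$. The Lebesgue covering theorem suggests that $d+1$ is final, since any partition into small cells has points at which $d+1$ cells meet.

However, DSSN replaces a statistical estimate by a finite election, and a finite election can use rules other than plurality. We therefore ask: *how many evaluations does a deterministic certificate need, if it must work at every input but may use any rule?* Our contributions are:

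- We propose **Quorum Smoothing**, which both predicts and certifies with $O(\sqrt d)$ evaluations (Theorem 2). To our knowledge, it is the first such method whose worst-case cost on real-valued inputs is sublinear in $d$.
- We prove matching lower bounds for all deterministic black-box methods, and we determine the cost of giving up adaptivity (Theorems 3 and 4).
- We show that $d^{1/2+o(1)}$ evaluations suffice even if a $d^{-o(1)}$ fraction of them dissent (Theorem 5). Non-adaptive methods need $d^{1-o(1)}$ for this.

| Type of method | Optimal number of evaluations |
|---|---|
| Averaging, as in DSSN | $\Theta(d)$ |
| Non-adaptive, $b$ dissents | $\Theta((b+1)^{1/3}d^{2/3})$ |
| Adaptive, no dissent | $\Theta(\sqrt d)$ |
| Adaptive, $b$ dissents | $(\sqrt d+b)\,d^{o(1)}$ |

*Table 1. Real-valued inputs, a fixed noise level, a small enough radius, and $b\le d$. At a radius proportional to the noise level, the same bounds hold, except that $d\log d$ replaces $d$ in the upper bounds of the two middle rows.*

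### 1.1 Prior Works on Partitions and Quorums

- **Certificates from partitions.** Głuch & Urbanke (2020) obtain robustness from padded random partitions. Their guarantee holds in expectation over the partition, rather than at every input. Partitions in which *every* small ball meets few cells are studied by Czumaj et al. (2022) and Vander Woude et al. (2022). The optimal number of cells is $d+1$, so querying all nearby cells costs $d+1$ evaluations. The partitions we use are classical: shifted grids (Chan, 1998) and ball carving (Charikar et al., 1998).
- **Quorum systems.** Pairwise intersecting sets of size $O(\sqrt n)$ among $n$ voters go back to Maekawa (1985). Their load and probe complexity are studied by Naor & Wool (1998), Peleg & Wool (2002) and Naor & Wieder (2005). We use a standard quorum system, together with the folklore elimination algorithm for the "celebrity problem."
- **Square-root savings in metric geometry.** The closest result in spirit is due to Petruschka et al. (2026), who use rows and columns of a matrix to turn $k$ Ramsey trees into a tree cover of size $O(\sqrt k)$. There, each pair of points needs one common tree. Here, a certificate must force a cheaply computed prediction on an entire ball, whatever the base classifier does elsewhere.

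## 2 Notation

The input domain $X$ is either $\{0,1/q,\dots,1\}^d$ or $[0,1]^d$. In the latter case we put $q=\infty$. The closed $\ell_1$ ball in $\mathbb R^d$ is written $B(x,r)$. A base classifier $f$ is an arbitrary map from $\mathbb R^d$ to a set of classes that includes $0$ and $1$.

Fix a noise level $\eta\in(0,1/2)$, a radius $\rho>0$ and an integer $b\ge0$. The *noise ball* $B(x,\eta d)$ contains the points that differ from $x$ by at most $\eta$ per coordinate on average. (For $\eta\ge1/2$, every noise ball contains the center of the cube.)

Consider a deterministic algorithm which, given $x\in X$, evaluates $f$ at no more than $k$ points, returns a class $g(x)$, and may declare it certified. We call it an **$(\eta,\rho,b)$-certifier** if the following hold for every $f$ and every $x$:

- **Soundness.** If it certifies at $x$, then $g(y)=g(x)$ for all $y\in X\cap B(x,\rho)$.
- **Completeness.** If $f=c$ at all but at most $b$ points of $B(x,\eta d)$, then it returns $c$ and certifies.

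A certifier is *non-adaptive* if its evaluation points depend only on $x$. All our constructions evaluate $f$ only inside the noise ball. They therefore certify $c$ whenever at most $b$ of the evaluated points dissent from $c$.

An *averaging method* assigns to each $x$ a probability distribution $\mu_x$ on at most $k$ points of $B(x,\eta d)$. We require that its class scores $x\mapsto\Pr_{z\sim\mu_x}[f(z)=c]$ be $1/(2\rho)$-Lipschitz in $\ell_1$ for every $f$.

## 3 Prior Work on Splitting Noise for ℓ₁ Robustness

**Theorem 1 (Levine & Feizi, 2021).** *Let each of $s_1,\dots,s_d$ be uniform on $[0,2\lambda]$, with any joint distribution. Cut the $i$-th axis at $s_i+2\lambda\mathbb Z$, and let $\tilde x_i$ be the midpoint of the piece of $[0,1]$ that contains $x_i$. Then $x\mapsto\Pr_s[f(\tilde x)=c]$ is $1/(2\lambda)$-Lipschitz in $\ell_1$.*

On quantized data, DSSN couples the $s_i$ so that $s$ takes $k=2\lambda q$ values. For $\lambda<1/2$, it is an averaging method with $\eta=\rho=\lambda$. It is also a non-adaptive $(\lambda,\rho,b)$-certifier for every $\rho<\lambda(1-2b/k)$.

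For real-valued data, take all $s_i$ equal to one value $s$, and evaluate $f$ at the point with coordinates $2\lambda\lceil (x_i-s)/2\lambda\rceil$. This is the familiar interpolation on the Kuhn triangulation. Changing $x_i$ by $\delta_i$ changes the point with probability at most $|\delta_i|/2\lambda$, and the point takes at most $d+1$ values as $s$ varies. So $d+1$ evaluations suffice for averaging, with $\eta=2\lambda$ and $\rho=\lambda$.

## 4 Our Proposed Method

In Quorum Smoothing, each voter picks a splitting and reports the class of the input's cell. The pick may change under perturbation, but we arrange that all voters together have only $O(d)$ possible picks near any input. We then use a voting rule in which any one of about $\sqrt d$ nearly disjoint quorums can force the outcome. One of these quorums has only $O(\sqrt d)$ possible picks, and we check them all.

We begin with $b=0$ and return to general $b$ in Section 4.3.

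**Theorem 2 ($b=0$ Case).** *For $\rho\le\eta/(34(d+1)^2)$, there is an explicit polynomial-time $(\eta,\rho,0)$-certifier with $k\le5\sqrt{d+1}+3$.*

The method has three ingredients.

**Splittings.** A splitting is a partition of $\mathbb R^d$ into cells, finitely many of which meet $[0,1]^d$. Each cell has a center within distance $\eta d/2$ of all its points. Given $n$ splittings, the *margin* $u_t(x)$ is the $\ell_1$ distance from $x$ to the complement of its cell in splitting $t$. Each $u_t$ is $1$-Lipschitz: if $x$ and $y$ lie in different cells, then both margins are at most $\|x-y\|_1$.

For each voter $v$, each splitting $t$ and each cell meeting $[0,1]^d$, we fix an evaluation point within $\eta d/2$ of the cell's center. We choose these points to be distinct, for example by small shifts along the first axis. Write $z(v,t,x)$ for the point attached to the cell of $x$. It lies in the noise ball of $x$.

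**Selectors.** A selector for $n$ options and $V$ voters consists of a score $U:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz in $\ell_\infty$, together with a pick $t_v(u)$ and a list $L_v(u)$ of options for each voter $v$. It has *weight* $W$ and *drop* $D$ if, for all $u\in\mathbb R^n$:

1. $t_v(u')\in L_v(u)$ whenever $\|u'-u\|_\infty\le\rho$;
2. $\sum_v|L_v(u)|\le W$;
3. $u_t\ge U(u)-D\rho$ for every listed option $t$.

**Lemma 1.** *There is an explicit selector with $U=\max$, weight $V+n$ and drop $5V+2$.*

*Proof.* Call $U(u)-u_t$ the gap of $t$. Voter $v\in\{1,\dots,V\}$ picks the first option with gap at most $5v\rho$. Its list contains the options with gap in $[(5v-2)\rho,(5v+2)\rho]$, and the first option $t^*$ with gap below $(5v-2)\rho$. Such a $t^*$ exists because some gap is zero.

The intervals are disjoint, which gives the weight, and the drop is immediate. In passing from $u$ to $u'$, gaps change by at most $2\rho$. So $t^*$ is eligible at $u'$, and any earlier eligible option has its original gap in the interval. Thus the pick at $u'$ is listed. ∎

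**The voting rule.** Index the voters by the $V=m(m+1)/2$ pairs $\{i,j\}$ with $1\le i\le j\le m$. *Star* $i$ consists of the voters that contain $i$. The stars are our quorums, and each voter lies in at most two of them.

To compute the outcome, read the vote of each $\{i,i\}$ and call it the color of $i$. While two surviving indices $i,j$ have different colors, read the vote of $\{i,j\}$, and eliminate one of the two whose color differs from that vote. All choices follow a fixed order. Return the common color of the survivors.

This rule reads at most $2m-1$ votes. If star $i$ is unanimous for $c$, then $i$ has color $c$ and is never eliminated. Hence *a unanimous star forces the outcome*, for any number of classes.

*Proof of Theorem 2.* Suppose first that we have any splittings and any selector such that
$$U(u(x))\ge(D+2)\rho\qquad\text{for all }x.\tag{1}$$

To predict at $x$, run the voting rule, where voter $v$ votes $f(z(v,t_v(u(x)),x))$. To certify, take the *lightest* star, meaning the one with the smallest total list size. This size is at most $2W/m$. Certify if $f(z(v,t,x))=g(x)$ for every $v$ in this star and every $t\in L_v(u(x))$. In total,
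$$k\le 2m-1+2W/m.\tag{2}$$

Completeness holds because every evaluation lies in the noise ball. For soundness, let $\|y-x\|_1\le\rho$, and let $v$ belong to the chosen star. Its pick $t$ at $y$ is listed at $x$. By (1) and property 3, $u_t(x)\ge2\rho$, so $x$ and $y$ share a cell of splitting $t$. Thus $z(v,t,y)=z(v,t,x)$, and $v$ votes $g(x)$ at $y$. The star is unanimous at $y$, so $g(y)=g(x)$.

Now take $n=d+1$, and let splitting $t$ cut every axis at $t\eta/n+\eta\mathbb Z$. These are the splittings of Theorem 1 with all $s_i$ equal. Each of the $d$ coordinates of $x$ is at distance less than $\eta/2n$ from at most one cut. Some splitting therefore has margin at least $\eta/2n$.

Apply Lemma 1 with $m=\lceil\sqrt n\rceil$. Then $V\le3n$ and $D+2\le17n$, so (1) holds for $\rho\le\eta/(34n^2)$. By (2), $k\le3m+2n/m\le5\sqrt n+3$. ∎

### 4.1 Matching the Radius of DSSN

The radius in Theorem 2 is small. Better splittings and a better selector remove this loss. Both lemmas below are proved in the appendix. The proofs are probabilistic, but the objects are fixed once and then work for all inputs and all base classifiers.

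**Lemma 2.** *Let $1\le\kappa\le d/8$ and $p=e^{-12\kappa}$. For every $n>8d\ln(2d^2)/p$, there are $n$ splittings such that every $x$ has margin at least $\kappa\eta$ in at least $pn/2$ of them.*

**Lemma 3.** *For $0<\alpha\le1$, there is a selector whose score is the $\lceil\alpha n\rceil$-th largest entry of $u$, with weight $9(V+n)/\alpha$ and drop $4$.*

**Corollary 1.** *Fix $A\ge1$. For large $d$ and all $\rho\le A\eta$, there is an $(\eta,\rho,0)$-certifier with $k=O_A(\sqrt{d\log d})$.*

*Proof.* Use Lemma 2 with $\kappa=6A$ and $n=O_A(d\log d)$, and Lemma 3 with $\alpha=p/2$. The score is at least $6A\eta\ge6\rho$, so (1) holds. Take $m=\lceil\sqrt n\rceil$ in (2). ∎

Since $A$ is arbitrary, this matches the ratio of radius to average noise attained by DSSN. Unlike DSSN, the construction does not bound each coordinate's noise by $\eta$, and we do not know how to locate its cells in polynomial time.

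### 4.2 Relationship to Averaging and Non-Adaptive Smoothing

Quorum Smoothing departs from DSSN in two ways: it does not average, and it is adaptive. We now show that both departures are needed, and that no further one can help.

#### 4.2.1 Can Fewer Evaluations Suffice?

Put
$$\gamma=1-2\eta,\qquad N=\lfloor\min(\gamma d/4,\ \rho q)\rfloor,\qquad M=\gamma N/4,$$
and assume $N\ge1$. For fixed $\eta$, we have $M=\Theta(\min(d,\rho q))$. In particular, $M=\Theta(d)$ for real-valued inputs, however small $\rho$ is.

**Theorem 3.**

1. *Every averaging method has $k\ge M/2$.*
2. *Every $(\eta,\rho,b)$-certifier has $k\ge\sqrt M$ and $k>2b$.*
3. *Every non-adaptive $(\eta,\rho,b)$-certifier has $k\ge(2b+1)^{1/3}M^{2/3}$.*

All three parts rest on one topological fact, proved in the appendix: there is a small cluster of inputs among which no evaluation point is popular.

**Lemma 4.** *For each $x\in X$, let $Q(x)\subseteq B(x,\eta d)$ have at most $k$ points. There is a distribution $\mathcal D$ on a finite subset of $X$ of diameter at most $\rho$ such that $\Pr_{x\sim\mathcal D}[z\in Q(x)]\le k/M$ for every $z$.*

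*Proof of Theorem 3.* In each part we define $Q$, apply Lemma 4, and fix a point $y$ in the support of $\mathcal D$. The points $x$ and $x'$ range over this support.

(1) Let $Q(x)$ be the support of $\mu_x$. If $f$ is the indicator of $Q(x)$, then class $1$ has score $1$ at $x$, and hence score at least $1/2$ at $y$. So $\mu_y(Q(x))\ge1/2$. Averaging over $x\sim\mathcal D$ gives $k/M\ge1/2$.

(2) Run the certifier at $x$ with $f$ equal to the indicator of $B(x,\eta d)$. Let $Q(x)$ be the set of evaluated points inside that ball. Let $R$ be the set evaluated at $y$ when $f\equiv0$.

Suppose $Q(x)\cap R=\emptyset$. Then the indicator of $Q(x)$ reproduces both runs. It yields a certified $1$ at $x$ and the prediction $0$ at $y$, which violates soundness. Therefore
$$1\le\mathbb E_x|Q(x)\cap R|\le k\cdot k/M.$$

If $k\le2b$, answer the first $b$ distinct queries with $0$ and the rest with $1$. Extending these answers by $0$ or by $1$, completeness demands two different outputs from the same run.

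(3) Let $R(x)$ be the set evaluated at $x$, and put $Q(x)=R(x)\cap B(x,\eta d)$. The run at $x$ ignores all points outside $R(x)$. So it certifies $c$ whenever at most $b$ points of $Q(x)$ dissent from $c$.

We claim that $S=Q(x)\cap Q(x')\cap R(y)$ has more than $2b$ points. Otherwise, partition $S$ into $S_0$ and $S_1$, each of size at most $b$. Define $f$ on $R(y)$ to be $0$ at the points of $S_0\cup(Q(x)\setminus Q(x'))$, and $1$ at the other points.

If we extend $f$ by $0$, only $S_1$ dissents from $0$ in $Q(x)$, so soundness gives $g(y)=0$. If we extend it by $1$, only $S_0$ dissents from $1$ in $Q(x')$, so $g(y)=1$. But $g(y)$ depends only on the values on $R(y)$. This proves the claim. Drawing $x,x'$ independently from $\mathcal D$,
$$2b+1\le\sum_{z\in R(y)}\Pr[z\in Q(x)]^2\le k^3/M^2.\qquad∎$$

By part 1, when $\lambda$ is bounded away from $1/2$ and $\lambda q\le d$, the $2\lambda q$ evaluations of DSSN are optimal among averaging methods, up to a constant factor.

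#### 4.2.2 Can Adaptivity Be Removed?

It can, at exactly the price given by part 3.

**Theorem 4.** *Let $b\le d$. There is a non-adaptive $(\eta,\rho,b)$-certifier with $k=O((b+1)^{1/3}n^{2/3})$ in each of the following settings:*

- *$n=d+1$ and $\rho\le c_0\eta/d^2$, for an absolute constant $c_0>0$. This certifier runs in polynomial time.*
- *$n=O_A(d\log d)$ and $\rho\le A\eta$, for fixed $A\ge1$ and large $d$. The implied constant depends on $A$.*

*Proof.* Put $m=\lceil(n/(2b+1))^{1/3}\rceil$. Replace each pair $\{i,j\}$ by a committee of $2b+1$ voters, which votes by plurality with ties broken in a fixed order. There are now $V=O((b+1)^{1/3}n^{2/3})=O(n)$ voters. Use the splittings and selector of Theorem 2 or of Corollary 1, respectively. Then (1) holds and $W=O(n)$.

Evaluate all $V$ votes, which determine $g(x)$, and all listed points of the lightest star. These at most $V+2W/m$ points depend only on $x$. Certify if every committee in that star has $b+1$ members whose listed points all evaluate to $g(x)$.

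As before, those members vote $g(x)$ throughout $B(x,\rho)$, which gives soundness. Distinct voters have distinct evaluation points, so $b$ dissenting points affect at most $b$ voters. This gives completeness. ∎

### 4.3 General Case, including b > 0

Committees can also be used adaptively, but they cost about $\sqrt{bd}$ evaluations. We can do much better by spending extra evaluations only where dissent has actually been observed.

**Theorem 5 (General Case).** *Fix $A\ge1$. For large $d$, all $b\ge0$ and all $\rho\le A\eta$, there is an $(\eta,\rho,b)$-certifier with*
$$k\le(\sqrt d+b)\,\exp\!\big(O_A((\log d)^{2/3})\big).$$
*The same bound is attained by an explicit certifier, running in time polynomial in $d$ and $b$, at a radius $\rho=\eta/d^{1+o(1)}$.*

The construction, given in the appendix, nests the voting rule inside itself. Each level tries its lightest star first, and examines the others only after a failure. A failure requires many dissents, and the extra work is charged to them.

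By Theorem 3, the bound is optimal up to the $d^{o(1)}$ factor. Taking $b=\lfloor\sqrt d\rfloor$ gives $d^{1/2+o(1)}$ evaluations, of which a fraction $b/k=d^{-o(1)}$ may dissent. By part 3, a non-adaptive certifier with $b/k=\varepsilon$ needs $k\ge\sqrt{2\varepsilon}\,M$. On real-valued inputs, the same fraction therefore costs it $d^{1-o(1)}$ evaluations.

## 5 Conclusion

The worst-case cost of deterministic black-box certification on real-valued inputs is $\Theta(\sqrt d)$. The linear cost of existing methods comes from how they combine their evaluations. Our results count evaluations only: the constants in Corollary 1 and Theorem 5 are large, and we make no claim about certified accuracy on real datasets.

Three questions remain open. First, when $\rho q\ll d$, our adaptive lower bound is only $\Omega(\sqrt{\rho q})$, and DSSN remains the cheaper method when $\lambda q\ll\sqrt d$. Second, DSSN tolerates a constant fraction of dissent, and we do not know whether $o(d)$ adaptive evaluations can do so on real-valued inputs. Third, we do not know whether Corollary 1 can be achieved in polynomial time.

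## A Proofs

We use the following Chernoff bound. Among $n$ independent trials, each succeeding with probability at least $p$, fewer than $pn/2$ succeed with probability at most $e^{-pn/8}$.

### A.1 Proof of Lemma 2

We use periodic ball carving. Put $\Delta=\eta d/2$ and $r=\kappa\eta$, so that $2r/\Delta=4\kappa/d\le1/2$. Draw independent uniform points $z_1,z_2,\dots$ of the torus $\mathbb R^d/4\Delta\mathbb Z^d$. At step $j$, take the disjoint $\ell_1$ balls of radius $\Delta$ around the lifts of $z_j$, and make the uncovered part of each ball a cell. Almost surely, finitely many steps cover $\mathbb R^d$, so this is a splitting.

Fix $x'$, and consider the first $z_j$ within torus distance $\Delta+2r$ of $x'$. Balls of this radius embed in the torus. So $z_j$ is within $\Delta-2r$ of $x'$ with probability
$$\Big(\frac{\Delta-2r}{\Delta+2r}\Big)^d\ge e^{-12\kappa}=p.$$
Here we used $(1-t)/(1+t)\ge e^{-3t}$ for $0\le t\le1/2$. In that event, $B(x',2r)$ misses all earlier balls and lies in a single cell. Every point of $B(x',r)$ then has margin at least $r$.

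The grid of spacing $\eta/d$ has $(2d^2)^d$ points on the torus, and every $x$ is within $\eta/2\le r$ of one of them. Draw $n$ independent splittings. The probability that some grid point has fewer than $pn/2$ successes is at most $(2d^2)^de^{-pn/8}<1$. ∎

### A.2 Proof of Lemma 3

As in rendezvous hashing (Thaler & Ravishankar, 1998), each voter has its own random preferences. Give it an infinite sequence of independent uniform options, and put $W_0=\lceil(2V+8n)/\alpha\rceil\le9(V+n)/\alpha$.

Fix a set $S$ of $\lceil\alpha n\rceil$ options, and read each sequence up to its first entry in $S$. The total length exceeds $W_0$ only if $W_0$ trials, each with success probability at least $\alpha$, yield fewer than $V\le\alpha W_0/2$ successes. This has probability at most $e^{-n}$. There are at most $2^n$ sets $S$, so we can fix sequences for which the total length is at most $W_0$ for every $S$.

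Voter $v$ picks the first option $t$ in its sequence with $u_t\ge U(u)-2\rho$. Let $L_v(u)$ be the set of its picks over all $u'$ with $\|u'-u\|_\infty\le\rho$. The score $U$ is an order statistic, so it is $1$-Lipschitz in $\ell_\infty$.

Let $S$ index the $\lceil\alpha n\rceil$ largest entries of $u$. Every $t\in S$ satisfies $u'_t\ge U(u)-\rho\ge U(u')-2\rho$. So each pick occurs no later than the first entry in $S$, and the weight is at most $W_0$. Finally, an option $t$ picked at $u'$ satisfies $u_t\ge u'_t-\rho\ge U(u')-3\rho\ge U(u)-4\rho$. ∎

### A.3 Proof of Lemma 4

The argument is a quantitative relative of the Lebesgue covering theorem, in the tradition of Alexandrov widths (Stesin, 1975). If $q=\infty$, restrict to a finite grid with $\rho q\ge d$, which leaves $N$ unchanged.

**Reduction to $N$ dimensions.** Divide the coordinates into $N$ nonempty blocks of sizes $d_j\le2d/N$. Let $\pi:\mathbb R^d\to\mathbb R^N$ take block sums; it is $1$-Lipschitz in $\ell_1$. Put $Y=\prod_j[0,d_j]$.

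For $w\in Y$ with coordinates in $\frac1q\mathbb Z$, let $\tau(w)\in X$ be the point whose $j$-th block has the form $(1,\dots,1,t,0,\dots,0)$ and sums to $w_j$. The map $\tau$ is an $\ell_1$ isometry, and $\pi(\tau(w))=w$.

For $y\in Y$, round each $y_j$ independently to an adjacent multiple $w_j$ of $1/q$, with mean $y_j$. Let $\mathcal D_y$ be the law of $\tau(w)$. Its support has diameter at most $N/q\le\rho$. The functions
$$p_z(y)=\Pr_{x\sim\mathcal D_y}[z\in Q(x)]$$
are continuous, only finitely many are nonzero, and they sum to at most $k$. If $p_z(y)>0$, then
$$\|\pi(z)-y\|_1\le\eta d+N/q\le d/2-\gamma d/4.\tag{3}$$

**A low-dimensional approximation.** Suppose that no $\mathcal D_y$ satisfies the lemma. Then the weights $\max(p_z(y)-k/M,0)$ never all vanish. Let $G(y)$ be the average of the points $\pi(z)$ with these weights. The map $G$ is continuous, and by (3),
$$\|G(y)-y\|_1\le d/2-\gamma d/4=d/2-Md/N.\tag{4}$$

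Fewer than $M$ weights are positive at any $y$. Hence $G(Y)$ lies in finitely many affine subspaces of dimension less than $M$, and its projection onto any $M$ or more coordinates has measure zero. Given $\varepsilon>0$, we may therefore choose $o$ within $\ell_1$ distance $\varepsilon$ of the center of $Y$, such that every point of $G(Y)$ agrees with $o$ in at most $\lceil M\rceil-1$ coordinates.

**A fixed point.** By Brouwer's theorem, some $y\in Y$ equals the coordinatewise clipping of $y+o-G(y)$ to $Y$. If $G_j(y)>o_j$, this forces $y_j=0$. If $G_j(y)<o_j$, it forces $y_j=d_j$. In both cases, $|G_j(y)-y_j|\ge d_j/2-|o_j-d_j/2|$. Summing over these coordinates,
$$\|G(y)-y\|_1\ge d/2-(\lceil M\rceil-1)\,d/N-\varepsilon.$$
For small $\varepsilon$, this contradicts (4). ∎

### A.4 Proof of Theorem 5

**The tree.** Take a complete tree of height $h$ in which each internal node has $m^2$ children, where $m\ge2$. Each leaf carries a splitting. Each internal node carries a selector whose options are its children and whose voters are the pairs $\{i,j\}$. Suppose these selectors have drop $D$ and weight at most $wm^2$, where $w\ge1$.

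The score of a leaf at $x$ is its margin. The score of an internal node is $U$ applied to the scores of its children. All scores are $1$-Lipschitz in $x$. Assume for now that
$$\text{the root has score at least }(hD+2)\rho\text{ at every }x.\tag{5}$$

Put $a=\lfloor b(2/m)^h\rfloor+1$. For each leaf, each of its cells meeting $[0,1]^d$, and each sequence of $h$ voters, fix $2a-1$ evaluation points within $\eta d/2$ of the cell's center. Choose all of these points to be distinct. Each recursive call below records the sequence of voters through which it was reached.

**Two procedures.** Predict$(x)$ is defined as follows.

- At a leaf, return the plurality class of the $2a-1$ points attached to the cell of $x$, breaking ties in a fixed order.
- At an internal node, run the voting rule. Reading a voter means calling Predict$(x)$ on the child that it picks.

Check$(x,c)$ is defined as follows.

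- At a leaf, succeed if at least $a$ of the same $2a-1$ points have class $c$.
- At an internal node, call Check$(x,c)$ for each voter of the lightest star and each child on its list. Succeed if all these calls succeed. Otherwise, make the calls for all remaining voters and their listed children, and succeed if and only if some star has only successful calls.

Different subcalls made by one call of Check evaluate disjoint sets of points.

**Success forces the prediction.** By (5) and property 3, every leaf that Check reaches from the root has margin at least $2\rho$ at $x$. If Check succeeds at such a leaf, then Predict$(y)$ returns $c$ there, for the same voter sequence and all $y\in X\cap B(x,\rho)$. This property passes up the tree, because picks at $y$ are listed at $x$ and a unanimous star forces the outcome.

**Charging work to dissent.** For a call of Check at height $\ell$, let $\beta$ be the number of points it evaluates whose class is not $c$. Define
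$$E_\ell=a(m/2)^\ell,\qquad C_\ell=2a(2wm)^\ell,\qquad r_\ell=m^2(4w)^\ell.$$
We claim that:

1. if the call fails, then $\beta\ge E_\ell$;
2. the call makes at most $C_\ell+r_\ell\beta$ evaluations.

Both statements hold at leaves. If a call at an internal node fails, then each of the $m$ stars contains a voter with a failed subcall. A voter lies in at most two stars, so at least $m/2$ subcalls fail. This proves the first statement by induction.

For the second statement, suppose first that no subcall fails. Then there are at most $2wm$ subcalls, and they cost at most $C_\ell+r_{\ell-1}\beta$ in total. Otherwise, $\beta\ge E_{\ell-1}$ and there are at most $wm^2$ subcalls. Since $C_{\ell-1}=2(4w)^{\ell-1}E_{\ell-1}$, the cost is at most
$$wm^2C_{\ell-1}+r_{\ell-1}\beta\le(2w+1)\,r_{\ell-1}\beta\le r_\ell\beta.$$

**The certifier.** Let $g(x)$ be the value of Predict$(x)$ at the root, which costs at most $2a(2m)^h\le C_h$ evaluations. Run Check$(x,g(x))$ at the root with a budget of $C_h+r_hb$ evaluations. Certify if it succeeds within this budget.

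Soundness was shown above. For completeness, suppose that at most $b$ points of the noise ball dissent from $c$. Since $b<E_h$, Check$(x,c)$ succeeds, and it does so within the budget. Its success forces the prediction at $y=x$, so $g(x)=c$ and the certifier certifies. Substituting the value of $a$,
$$k\le2C_h+r_hb\le4(4w)^h\,(m^h+m^2b).\tag{6}$$

**Parameters for radius $A\eta$.** Put
$$h=\lceil(\ln d)^{1/3}\rceil,\quad \kappa=(4h+2)A,\quad p=e^{-12\kappa},\quad n_0=9d\ln(2d^2)/p,\quad m=\lceil n_0^{1/(2h)}\rceil.$$
Place the splittings of Lemma 2 on the $m^{2h}\ge n_0$ leaves. Use Lemma 3 with $\alpha=p/(2h)$, so that $D=4$ and $w=18/\alpha=e^{O_A(h)}$.

If a node has score below $\kappa\eta$, then so do more than a $1-\alpha$ fraction of its children. If the root had such a score, then so would more than a fraction $(1-\alpha)^h\ge1-p/2$ of the leaves, contrary to Lemma 2. Thus (5) holds.

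Finally, $(4w)^h$ and $m^2$ are both $e^{O_A(h^2)}$, and $m^h\le2^h\sqrt{n_0}\le\sqrt d\,e^{O_A(h^2)}$. So (6) gives the stated bound.

**Explicit parameters.** Keep $h$, and take $m=\lceil(d+1)^{1/(2h)}\rceil$. Place all $d+1$ grids of Theorem 2 on the leaves, with repetitions. Use Lemma 1, so that $w=2$ and $D\le7m^2$. The root's score is the largest margin, which is at least $\eta/(2d+2)$. Hence (5) holds for
$$\rho=\frac{\eta}{(2d+2)(7hm^2+2)}=\frac{\eta}{d^{1+o(1)}},$$
and (6) again gives the stated bound. The tree has $d^{1+o(1)}$ nodes, and all scores, lists and evaluation points can be computed in polynomial time. ∎
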